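# A Counting Proof of the Communication Bounds for Parallel Symmetric Tensor Times Same Vector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to multiply an $n\times n\times n$ symmetric tensor by one vector in two of its modes on $P$ processors. For atomic, load-balanced algorithms that do not replicate their input or output, Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité proved that some processor communicates at least $2(n(n-1)(n-2)/P)^{1/3}-2n/P$ words. They also gave an algorithm that matches the leading term. We give shorter proofs of both results. The lower bound follows from a single count of all transferred words, and it holds for sends alone. The matching algorithm rests on the fact that three homogeneous linear equations in four unknowns have a nonzero solution. It attains the leading term whenever $P\to\infty$ and $n/P\to\infty$.

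## 1 Introduction

A symmetric 3-dimensional tensor is determined by about one sixth of its entries, and a parallel algorithm can use this redundancy to move less data. A basic example is the Symmetric-Tensor-Times-Same-Vector (STTSV) computation $\mathbf y=\mathcal A\times_2\mathbf x\times_3\mathbf x$. It dominates the cost of the higher-order power method and of gradient methods for the symmetric CP decomposition.

Al Daas et al. [1] found the leading term of its communication cost for atomic, load-balanced algorithms. Their main theorem is a lower bound, which they prove in four stages. They quote a Loomis–Whitney type inequality, symmetrize it, solve a constrained minimization problem, and subtract the tensor and vector data owned by a suitable processor. To show tightness, they partition the tensor with a Steiner system. They then apply Hall's theorem to place two kinds of diagonal blocks and to schedule the messages.

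Our starting point is that a set of $m$ indices contains only $\binom m3$ triples. A processor with much work must therefore touch many indices, which gives the lower bound. A processor that touches few indices cannot have much work, which gives load balance in the algorithm. In this paper, we

1. prove the lower bound of [1] under the same hypotheses, with no geometric inequality, optimization problem, or accounting of tensor data (Theorem 1);
2. give an algorithm for $P=q^3+q^2+q+1$, with $q$ a prime power, that needs no Steiner system, matching, or separate placement of diagonal blocks (Theorem 2);
3. deduce that the leading term is attained for arbitrary $P$, provided that $P\to\infty$ and $n/P\to\infty$ (Corollary 3).

Section 2 describes earlier work and Section 3 fixes the model. Section 4 contains the whole proof of the main theorem. Sections 5 and 6 concern tightness, and Section 7 concludes. Appendix A recovers the exact bandwidth cost of [1] for the processor counts used there.

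## 2 Related Work

Communication lower bounds go back to Hong and Kung [5]. Irony et al. [6] derived such bounds from the Loomis–Whitney inequality, and Solomonik et al. [12] applied projection inequalities to symmetric tensor contractions. Beaumont et al. [2] introduced triangle blocks for symmetric matrices. The closest work to ours is that of Al Daas et al. [1]. From it we take the problem, the model, the statement of the bound, and the plan of keeping the tensor in place while gathering $\mathbf x$ and reducing $\mathbf y$.

The ingredients of our lower bound proof are familiar elsewhere. Counting the triples inside a set is the elementary bound for covering designs; see Gordon et al. [4]. Maheri et al. [10] gave the corresponding bound $n/P^{1/d}$ on the number of files needed by some worker when all $d$-subsets of $n$ files are divided among $P$ workers. Their construction is within a factor $4e$ of it. Charging one word for each processor that uses a vector element without owning it is the volume count of Çatalyürek and Aykanat [3] for sparse matrix-vector multiplication.

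The ingredients of our algorithm are also known. The planes of a finite projective 3-space cover all triples of points [4, Theorem 2, attributed there to Ray-Chaudhuri]. Their description as translates of one set is due to Singer [11]. For computations on pairs, translates of one set underlie the hyper-systolic algorithms of Lippert et al. [9] and the cyclic quorums of Kleinheksel and Somani [7]. Our contribution is to show that these tools can replace the arguments of [1] with no loss in the leading constant.

## 3 Notations and Preliminaries

Let $n\ge3$ and put $N=n(n-1)(n-2)$. The entries $a_{ijk}$ of $\mathcal A\in\mathbb R^{n\times n\times n}$ are invariant under permutations of the indices, and the goal is to compute $y_i=\sum_{j,k}a_{ijk}x_jx_k$. A product $a_{ijk}x_jx_k$ is a *ternary multiplication*.

A *point* is a triple $(i,j,k)$ with $n\ge i\ge j\ge k\ge1$. It is *strict* if $i>j>k$, so there are $N/6$ strict points. To *process* a strict point is to perform the three updates
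$$y_i\mathrel{+}=2a_{ijk}x_jx_k,\qquad y_j\mathrel{+}=2a_{ijk}x_ix_k,\qquad y_k\mathrel{+}=2a_{ijk}x_ix_j. \tag{1}$$
A point whose indices are $i,i,k$ in some order, with $i\neq k$, has the updates $y_i\mathrel{+}=2a_{iik}x_ix_k$ and $y_k\mathrel{+}=a_{iik}x_i^2$. The point $(i,i,i)$ has the update $y_i\mathrel{+}=a_{iii}x_i^2$. Processing every point once computes $\mathbf y$.

A set of $m$ indices contains $\binom{m+2}3$ points, of which $\binom m3$ are strict. Together these points require
$$3\binom m3+2m(m-1)+m=\frac{m^2(m+1)}2 \tag{2}$$
ternary multiplications.

### 3.1 Parallel Computation Model

We work in the model of [1]. The $P$ processors have unbounded local memories and exchange point-to-point messages over a complete network. An algorithm is *atomic* if every ternary multiplication is carried out by a single processor that holds all of its operands. A communicated *word* is an entry of $\mathcal A$, an entry of $\mathbf x$, or a partial sum of one entry of $\mathbf y$.

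A processor can have one outgoing and one incoming message in progress at a time. The *bandwidth cost* is therefore at least the number of words sent by any one processor. A *step*, in which every processor sends at most one message and receives at most one, costs the length of its longest message.

## 4 Memory-Independent Communication Bounds

The following statement contains [1, Theorem 1].

**Theorem 1.** *Suppose that an atomic STTSV algorithm on $P$ processors starts with a single copy of $\mathbf x$ and finishes with a single copy of $\mathbf y$. Suppose also that every processor processes a $1/P$ fraction of the strict points. Then some processor sends at least*
$$2\left(\frac{n(n-1)(n-2)}{P}\right)^{1/3}-\frac{2n}{P}$$
*words, and some processor receives at least this many.*

*Proof.* Let $F_p$ be the set of strict points of processor $p$, and let $S_p$ be the set of indices that occur in them. Distinct strict points are distinct 3-element subsets of $S_p$, so
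$$|F_p|\le\binom{|S_p|}3\le\frac{|S_p|^3}6 .$$

By (1), for every $i\in S_p$ processor $p$ reads $x_i$ and contributes to $y_i$. It must receive $x_i$ unless it starts with $x_i$, and it must send a partial sum of $y_i$ unless it finishes with $y_i$. Over all $p$ and $i$ these transfers are distinct. There are at most $2n$ exceptions, because each vector entry has one owner. Hence the total number $V$ of words transferred satisfies
$$V\ \ge\ 2\sum_p|S_p|-2n\ \ge\ 2\sum_p\bigl(6|F_p|\bigr)^{1/3}-2n. \tag{3}$$
Substitute $6|F_p|=N/P$ and divide by $P$. The result follows because $V/P$ is both the average number of words sent and the average number received. ∎

Theorem 1 is stronger than the original in two ways. First, it assumes nothing about $\mathcal A$, which may even be replicated on every processor. Second, it bounds the sends alone. The argument in [1] adds the words that one processor receives to those that it sends, whereas the algorithm there is charged only for the words sent, since sends and receives overlap. Theorem 1 puts the lower and upper bounds in the same measure.

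Inequality (3) also covers approximate load balance. Suppose that the sets $F_p$ partition the strict points and that $|F_p|\le\lambda N/(6P)$ for all $p$. Then $(6|F_p|)^{1/3}\ge 6|F_p|\,(\lambda N/P)^{-2/3}$, and summing over $p$ gives
$$\frac VP\ \ge\ 2\lambda^{-2/3}\left(\frac NP\right)^{1/3}-\frac{2n}P. \tag{4}$$

## 5 Cyclic Block Partitioning

To approach equality in (3), we need $P$ sets of about $n/P^{1/3}$ indices each, such that every triple lies in at least one set. We do not require it to lie in exactly one.

Let $q$ be a prime power, and view the field $K=\mathbb F_{q^4}$ as a 4-dimensional vector space over $\mathbb F_q$. Fix a 3-dimensional subspace $H$ containing $1$. Let $G$ be the multiplicative group $K^*/\mathbb F_q^*$, and let $D\subset G$ be the image of $H\setminus\{0\}$. Then $1\in D$ and
$$|G|=\frac{q^4-1}{q-1}=q^3+q^2+q+1,\qquad |D|=\frac{q^3-1}{q-1}=q^2+q+1.$$

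**Lemma 1.** *Any three elements of $G$, not necessarily distinct, lie in a common translate $pD$ with $p\in G$.*

*Proof.* Choose representatives $u,v,w\in K^*$. The linear map $t\mapsto(tu,tv,tw)$ from $K$ to $(K/H)^3$ goes from dimension 4 to dimension 3, so its kernel contains some $t\ne0$. Then $u,v,w\in t^{-1}H$, and we take $p$ to be the class of $t^{-1}$. ∎

For example, take $q=2$ and $K=\mathbb F_2(\omega)$ with $\omega^4=\omega+1$, and let $H$ be spanned by $1,\omega,\omega^2$. Written as exponents of $\omega$, the translates are the 15 shifts of $\{0,1,2,4,5,8,10\}$ modulo 15.

### 5.1 Data distributions and assignment of computations

Let $P=|G|$ and label the processors by the elements of $G$. Split $\{1,\dots,n\}$ into sets $I_g$, for $g\in G$, each of size at most $b=\lceil n/P\rceil$. We write $\mathbf x[g]$ for the row block of $\mathbf x$ indexed by $I_g$, and similarly for other vectors. Put
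$$R_p=\bigcup_{s\in D}I_{ps}.$$
There are two rules.

- Processor $p$ owns $\mathbf x[p]$ and $\mathbf y[p]$.
- Each point $(i,j,k)$, together with its entry $a_{ijk}$, goes to any one processor $p$ with $i,j,k\in R_p$.

Lemma 1 provides such a processor for every point, strict or not. The bounds in Section 6 hold however the choices are made.

*Remark.* If $P\mid n$ and $3\nmid P$, the choices can be made so that the hypothesis of Theorem 1 holds exactly. Identify $I_g$ with $\{g\}\times\{1,\dots,b\}$, so that $G$ acts freely on the indices. A group element that fixes a 3-element set has order dividing 3, so it is the identity. Every orbit of 3-element sets thus has size $P$, and by Lemma 1 it has a member $T\subseteq R_1$. Fix one such $T$ in each orbit and give $pT$ to processor $p$.

## 6 Algorithm

Algorithm 1 gathers $\mathbf x$ by a sequence of shifts, computes locally, and reduces $\mathbf y$ by the opposite shifts.

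> **Algorithm 1.** Parallel STTSV, as executed by processor $p\in G$.
>
> 1. For each $s\in D\setminus\{1\}$, send $\mathbf x[p]$ to processor $ps^{-1}$ and receive $\mathbf x[ps]$ from processor $ps$.
> 2. Process the points assigned to $p$, accumulating the updates in a local vector $\mathbf z_p$ that starts at zero. Set $\mathbf y[p]=\mathbf z_p[p]$.
> 3. For each $s\in D\setminus\{1\}$, send $\mathbf z_p[ps]$ to processor $ps$, receive $\mathbf z_{ps^{-1}}[p]$ from processor $ps^{-1}$, and add it to $\mathbf y[p]$.

All processors run through $D\setminus\{1\}$ in the same order.

### 6.1 Cost Analysis

**Theorem 2.** *Let $q$ be a prime power, $P=q^3+q^2+q+1$, $b=\lceil n/P\rceil$ and $m=(q^2+q+1)b$. Algorithm 1 computes $\mathbf y$ in $2(q^2+q)$ steps, with bandwidth cost at most $2(q^2+q)b$. Every processor stores at most $\binom{m+2}3$ tensor entries and performs at most $m^2(m+1)/2$ ternary multiplications.*

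*Proof.* After line 1, processor $p$ holds $x_i$ for all $i\in R_p$, so it can carry out line 2. Every point is processed once, so $\sum_r\mathbf z_r$ is the required vector. The block $\mathbf z_r[p]$ vanishes unless $p\in rD$, that is, unless $r=ps^{-1}$ for some $s\in D$. These are exactly the blocks summed into $\mathbf y[p]$.

Multiplication by $s$ permutes $G$. Each iteration of line 1 or line 3 is therefore one step, with messages of at most $b$ words. Finally, all points of processor $p$ have their indices in $R_p$, and $|R_p|\le m$. The bounds on storage and work follow from the counts in Section 3. ∎

When $P=(q+1)(q^2+1)$ divides $n$, the bandwidth cost is
$$\frac{2nq}{q^2+1}=\left(\frac{q^3(q+1)}{(q^2+1)^2}\right)^{1/3}\frac{2n}{P^{1/3}}<\left(1+\frac1{3q}\right)\frac{2n}{P^{1/3}}.$$
Taking $q$ to be a large power of 3 and using the remark in Section 5.1, we see that the leading constant 2 in Theorem 1 cannot be increased.

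### 6.2 Arbitrary Numbers of Processors

**Corollary 3.** *Let $P\to\infty$ and $n/P\to\infty$. Consider atomic algorithms that start with a single copy of $\mathbf x$, finish with a single copy of $\mathbf y$, and partition the strict points so that no processor has more than a $(1+o(1))/P$ fraction. The optimal bandwidth cost of such algorithms is*
$$(2+o(1))\,\frac n{P^{1/3}}.$$
*It is attained with at most $(1+o(1))n^3/(6P)$ tensor entries and $(1+o(1))n^3/(2P)$ ternary multiplications per processor.*

*Proof.* The lower bound is (4) with $\lambda=1+o(1)$. For the upper bound, let $q$ be the largest prime with $P'=q^3+q^2+q+1\le P$. Run Algorithm 1 on $P'$ processors and leave the others idle. The ratio of consecutive primes tends to 1 by the prime number theorem, so $q\sim P^{1/3}$ and $P'\sim P$. Hence $b\sim n/P$ and $m\sim n/P^{1/3}$. Each processor has at most $\binom m3\sim N/(6P)$ strict points, and Theorem 2 gives the stated costs. ∎

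The algorithm of [1] assumes $P=q(q^2+1)$ and $n\ge(q+1)P$. As $q\to\infty$ these parameters satisfy $n/P\to\infty$, so Corollary 3 includes the leading-order communication, computation and storage costs obtained there.

## 7 Conclusion

The lower bound of [1] reduces to the count (3), and its tightness to the dimension argument of Lemma 1. The number of triples in a set serves in both halves: it forces communication in the first and limits the work in the second.

Neither fact is special to three dimensions. A set of $m$ indices has at most $m^d/d!$ subsets of size $d$, and the proof of Lemma 1 applies to $d$ elements when $K=\mathbb F_{q^{d+1}}$ and $\dim H=d$. The shortage of Steiner systems noted in [1] is thus no obstacle to constructing such covers in higher dimensions. As in [1], our bounds concern only atomic algorithms, and we do not address limited local memory.

## A Another Example of a Block Partition

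Nothing above depends on this appendix. We show here that an arbitrary assignment of points also recovers the exact bandwidth cost of [1], although with more messages. The cover is the classical inversive plane used in [1], which we construct directly.

**Proposition 4.** *Let $q$ be a prime power, let $P=q(q^2+1)$, and let $(q+1)P$ divide $n$. Put $m=n(q+1)/(q^2+1)$. There is an atomic algorithm, with single copies of its input and output, whose bandwidth cost is $2(m-n/P)$. Every processor stores at most $\binom{m+2}3$ tensor entries and performs at most $m^2(m+1)/2$ ternary multiplications.*

*Proof.* View $\mathbb F_{q^2}$ as a plane over $\mathbb F_q$, and let $\Omega=\mathbb F_{q^2}\cup\{\infty\}$. Label the processors by the following $P$ subsets of $\Omega$:

- the $q^2+q$ lines, each with $\infty$ added;
- the $q^2(q-1)$ circles $\{z:(z-c)^{q+1}=r\}$, where $c\in\mathbb F_{q^2}$ and $r\in\mathbb F_q^*$.

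Each set has $q+1$ elements, since $z\mapsto z^{q+1}$ maps the cyclic group $\mathbb F_{q^2}^*$ onto $\mathbb F_q^*$ with fibers of that size. Each element of $\Omega$ lies in $q^2+q$ sets: $\infty$ lies on all the lines, and any other element lies on $q+1$ lines and $q^2-1$ circles.

Three elements of $\Omega$ lie on an extended line unless they have the form $w,w+u,w+v$ with $u,v$ independent over $\mathbb F_q$. In that case consider the $\mathbb F_q$-linear map
$$c\mapsto(uc^q+u^qc,\ vc^q+v^qc)$$
from $\mathbb F_{q^2}$ to $\mathbb F_q^2$. A nonzero $c$ in its kernel would give $u^{q-1}=-c^{q-1}=v^{q-1}$, and hence $u/v\in\mathbb F_q$. So the map is bijective, and some $c\ne0$ maps to $(u^{q+1},v^{q+1})$. Expanding shows that $(u-c)^{q+1}=(v-c)^{q+1}=(-c)^{q+1}\neq0$, so the three elements lie on a circle with center $w+c$.

Split the indices into equal row blocks labeled by $\Omega$. Give each point to any one processor whose set contains the labels of its three indices. Each processor then works within $m$ indices, which gives the bounds on storage and work.

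Split each row block of the vectors into $q^2+q$ equal pieces, one owned by each processor whose set contains its label. To gather $\mathbf x$, every processor sends and receives $\Delta=(q+1)(q^2+q-1)$ pieces of $n/((q+1)P)$ words. By Kőnig's theorem [8], the edges of a $\Delta$-regular bipartite multigraph split into $\Delta$ perfect matchings. Applied to senders and receivers, this schedules the gather in $\Delta$ steps, of total cost $(q^2+q-1)n/P=m-n/P$. Reversing every message reduces $\mathbf y$ at the same cost. ∎
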